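# Subspace-Constrained Quadratic Matrix Factorization: Global Convergence and a Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-constrained quadratic matrix factorization fits a quadratic manifold by alternating regression and projection. Zhai and Li showed that a convergent subsequence of this iteration has a KKT limit, provided a convexity condition holds there. We prove convergence to a *global minimizer*, with hypotheses on the data alone. For data within a small multiple of $h^3$ of a generic quadratic patch of small radius $h$, the minimizer is unique up to symmetry. The iteration started from PCA converges to it at rate $1-\gamma h^6$, and the exponent $6$ is sharp. With one quadratic form, global linear convergence tolerates perturbations of order $h^2$. For arbitrary starting points and almost all sufficiently large data sets, we show that the whole sequence either converges linearly or tends to infinity. Divergence occurs on an open set of instances.

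## 1. Introduction

A low-rank factorization approximates data by a flat subspace and cannot represent curvature. Zhai and Li [1] add a quadratic term in the normal directions. Given $X=[x_1,\dots,x_n]\in\mathbb R^{D\times n}$, their subspace-constrained quadratic matrix factorization (SQMF) minimizes

$$
\ell=\sum_{i=1}^n\|x_i-f(\tau_i)\|^2,\qquad f(\tau)=c+U\tau+V\mathcal A(\tau,\tau). \tag{1}
$$

The unknowns are the center $c$, a matrix $[U,V]\in\mathbb R^{D\times(d+s)}$ with orthonormal columns, a symmetric bilinear map $\mathcal A:\mathbb R^d\times\mathbb R^d\to\mathbb R^s$, and the coordinates $\Phi=[\tau_1,\dots,\tau_n]$. The model is intended mainly for small neighborhoods on a manifold. It is fitted by minimizing alternately over $f$ and $\Phi$.

The main convergence result for this iteration is [1, Theorem 3]. It assumes that the model parameters converge along a subsequence. It also assumes that a set defined from the limit, on which the projection loss is strongly convex, is convex. It concludes that the subsequence, with its coordinates, converges to a Karush–Kuhn–Tucker (KKT) point. This leaves open whether such a subsequence exists, whether the whole sequence converges, how fast it does so, and whether the limit solves (1).

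We make three contributions, all for the unmodified iteration. First, Theorem 1 proves convergence from PCA to the global minimizer on small patches, and determines the order of the worst-case rate. Second, Theorem 2 treats almost all data and all starting points: given enough samples, a single accumulation point forces linear convergence of the whole sequence, with no convexity condition. Third, Proposition 2 shows that from a poor starting point there may be no accumulation point, even for generic data.

### 1.1 Related works

#### 1.1.1 Quadratic Factorization and Manifold Fitting

Zhai, Chen and Sun [2] treat the model without the subspace constraint. They obtain subsequential KKT convergence under a rank condition and an assumed quadratic decrease. Later work extends SQMF to robust losses [3] and adaptive losses [4]; the latter proves convergence of the objective values. Aamari and Levrard [5] give statistical rates for minimizers of a related local polynomial problem. We know of no earlier result showing that the SQMF iteration reaches a global minimizer.

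#### 1.1.2 Alternating Minimization

In geometric modeling, this kind of iteration is called point distance minimization, and its slow linear convergence is well known [6, 7]. Theorem 1 quantifies the slowness for SQMF. Lemma 1 is the standard two-block argument; see Grippo and Sciandrone [8].

Hu and Ye [9] obtain generic linear convergence for least squares over smooth varieties by locating the critical points for generic data. Theorem 2 follows that plan and uses Sard's theorem as in [10, §6]. The work specific to SQMF is to exclude every singular stratum of the parametrization and to rule out jumps between block minimizers. One dimension count is in the spirit of Sontag [11].

### 1.2 Paper Organization

Section 2 describes the data model and the iteration. Section 3 states the convergence results, Section 4 applies them to manifold data, and Section 5 concludes. Proofs are in the appendices.

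### 1.3 Notation

Let $p=d(d+1)/2$ and $1\le s\le\min\{p,D-d\}$. For a symmetric bilinear map $B$, put $B_v=B(v,\cdot)$ and $\ker B=\{v:B_v=0\}$. Its range is the span of its values, and its rank is the dimension of the range. A bar denotes a sample mean.

The loss depends on $(V,\mathcal A)$ only through $W=V\mathcal A$. We therefore write $w=(c,U,W)$, where $U^TU=I_d$, $U^TW=0$ and $\operatorname{rank}W\le s$. If the rank is $s$, then $W$ determines $(V,\mathcal A)$ up to an orthogonal change of basis in $\mathbb R^s$.

For $\zeta=(w,\Phi)$ put $Y(\zeta)=[f(\tau_1),\dots,f(\tau_n)]$, so that $\ell=\|X-Y\|_F^2$. The group $O(d)$ acts freely by $\tau\mapsto O\tau$, $f\mapsto f(O^T\cdot)$, and preserves $Y$.

The $i$-th column of $T(\Phi)$ lists the monomials of degree at most two in $\tau_i$. Identifying $W$ with its coefficient matrix, we have

$$
\Phi=U^T(Y-c\mathbf 1^T),\qquad [c,U,W]=Y\,T(\Phi)^\dagger, \tag{2}
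$$

where the second identity requires $T(\Phi)$ to have full row rank. Linear convergence means that the distance to the limit is $O(q^k)$ for some $q<1$.

## 2. Subspace-Constrained Quadratic Matrix Factorization

### 2.1 Solution Properties

A quadratic manifold can have several parametrizations; the center of a cylinder, for example, can slide along it. The following condition excludes this.

**Definition.** A symmetric bilinear map $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^s$ of rank $s$ is *regular* if:

- **(R1)** the identity $B(t,KB(t,t))\equiv0$, with $K\in\mathbb R^{d\times s}$, implies $K=0$;
- **(R2)** every subspace $\mathcal T\subset\mathbb C^d$ of dimension $m\ge1$ satisfies $\dim\operatorname{span}B(\mathcal T,\mathbb C^d)>\min\{s-m,\ m(m-1)/2\}$.

Taking $m=1$ in (R2) gives $\ker B=0$.

**Proposition 1.** *For all $d$ and $1\le s\le p$, almost every $B$ is regular. For $s=1$, every nonsingular $B$ is regular. For $s=p$, every $B$ of rank $p$ is regular.*

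Fix a regular $B_0$, and regard $\mathbb R^s$ as the first $s$ coordinates of $\mathbb R^{D-d}$. Fix $t_1,\dots,t_n\in\mathbb R^d$ such that no nonzero polynomial of degree at most four vanishes at all of them. Generic points have this property when $n\ge\binom{d+4}{4}$. We call $X$ an *$(h,\delta)$-patch* if, after a rigid motion,

$$
x_i=\big(ht_i,\ h^2B_0(t_i,t_i)\big)+e_i,\qquad \|e_i\|\le\delta h^2. \tag{3}
$$

The errors $e_i$ are arbitrary. They may contain both noise and higher-order terms of a manifold.

### 2.2 Algorithm

A *run* is any sequence generated from some $\Phi^0$ by the outer iteration of [1]:

$$
w^k\in\arg\min_w\ell(w,\Phi^{k-1}),\qquad \Phi^k\in\arg\min_\Phi\ell(w^k,\Phi). \tag{4}
$$

Ties may be broken arbitrarily. Both minima exist. The second problem is coercive, and eliminating $(c,\mathcal A)$ from the first leaves a continuous function on a compact Stiefel manifold.

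Write $\ell_k=\ell(w^k,\Phi^k)$, $\zeta^{2k-1}=(w^k,\Phi^{k-1})$ and $\zeta^{2k}=(w^k,\Phi^k)$. The *PCA start* is $\Phi^0=\widehat U^T(X-\bar x\mathbf 1^T)$, where $\widehat U$ holds the $d$ leading left singular vectors of the centered data.

### 2.3 Theoretical Properties

A *partial optimum* is a point at which each of the blocks $w$ and $\Phi$ is globally optimal given the other. It is in particular a KKT point.

Near a point with $\operatorname{rank}W=s$, the feasible set is a smooth manifold. A KKT point of this rank is *nondegenerate* if the kernel of the Hessian of $\ell$ is the tangent space of its $O(d)$-orbit.

**Lemma 1.** *For every $X$ and every run, each accumulation point of $\{\zeta^j\}$ is a partial optimum.*

**Lemma 2.** *Suppose that $\{\zeta^j\}$ has a nondegenerate accumulation point at which $T(\Phi)$ has full row rank, and that $Y$ takes the same value at all accumulation points. Then $\{\zeta^j\}$ converges linearly.*

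## 3. Convergence Properties

We begin with the main result. Let $\ell^*=\inf\ell$, taken over all feasible parameters.

**Theorem 1.** *There are $\varepsilon,\gamma>0$, depending only on $D$, $B_0$ and $t_1,\dots,t_n$, with the following property. Let $X$ be an $(h,\delta)$-patch with $0<h\le\varepsilon$ and $\delta\le\varepsilon$, and consider any run from the PCA start.*

**(a)** *The set $\mathcal L=\{\zeta:\ell(\zeta)\le\ell_1\}$ is compact, and $T(\Phi)$ has full row rank on it. In particular, the run is bounded and $\ell^*$ is attained.*

**(b)** *Suppose that $s=1$ or $\delta\le\varepsilon h$. Then the global minimizers form a single $O(d)$-orbit, and $\mathcal L$ contains no other KKT point. The whole sequence $(w^k,\Phi^k)$ converges linearly to a global minimizer.*

**(c)** *If $\delta\le\varepsilon h$, then*
$$
\ell_{k+1}-\ell^*\le(1-\gamma h^6)(\ell_k-\ell^*)\qquad\text{for all }k\ge1.
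$$
*For $s=1$ this also holds when $\delta\le\Gamma h$ for any fixed $\Gamma$, with $\gamma$ then depending on $\Gamma$.*

**(d)** *The exponent $6$ is sharp. If $\delta=0$ and $\bar t\ne0$, then $\ell^*=0$, but $\ell_k\ge\gamma\ell_1>0$ for $1\le k\le\gamma h^{-6}$.*

The exponent has a geometric explanation. Moving the center along the manifold by $u$ changes the coordinates by order $u$. It changes the fitted patch only through a cubic term of order $uh^3$, and hence changes the loss by order $u^2h^6$.

We next drop the patch model and the PCA start. Put

$$
n_0=d+s+ds+sp+\tbinom{d+3}{3},\qquad n_1=n_0+(d+s+1)(D-d-s).
$$

**Theorem 2.** *Let $n\ge n_0$. For every $X$ outside a set of Lebesgue measure zero, the following holds for every run. Suppose that $n\ge n_1$, or that $T(\Phi)$ has full row rank at every accumulation point of $\{\Phi^k\}$. Then either $\|c^k\|+\|W^k\|\to\infty$, or $(w^k,\Phi^k)$ converges linearly to a partial optimum.*

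Combine this with Theorem 1(a). For every $s$ and $n\ge n_0$, the run from the PCA start converges linearly for almost every patch with $h,\delta\le\varepsilon$. For arbitrary starts, the first alternative cannot be removed.

**Proposition 2.** *Let $d=s=1$ and $D=2$, and let $n$ be any positive multiple of $4$. For a nonempty open set of pairs $(X,\Phi^0)$, the run satisfies $\|W^k\|\asymp k$ as $k\to\infty$.*

## 4. Applications

### 4.1 Fitting Noisy Manifold Data

Sample a $C^3$ manifold with second fundamental form $2B_0$ at the tangent coordinates $ht_i$. Taylor's formula gives (3) with $\delta=O(h)$. The case $s=1$ covers every curve with nonzero curvature and every hypersurface with nonsingular second fundamental form. On small patches of these, the iteration finds the globally best fit even when noise of size $\varepsilon h^2/2$ is added.

### 4.2 Tangent Space Estimation

**Corollary 1.** *In the setting of Theorem 1, for every $k\ge1$, the $i$-th fitted point is within $O(h^2(\delta+h^2))$ of $(ht_i,h^2B_0(t_i,t_i))$. The fitted tangent space there makes an angle $O(h(\delta+h^2))$ with the corresponding tangent space of the graph of $B_0$.*

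The slow phase in Theorem 1(d) is therefore compatible with accurate tangent estimates after one iteration.

## 5. Conclusion

On small regular patches, alternating minimization from PCA solves the nonconvex SQMF problem globally, with worst-case rate $1-\Theta(h^6)$. For generic data and enough samples, escape to infinity is the only obstruction to linear convergence.

Like [1, Theorem 3], these results concern the unregularized loss and exact subproblem solutions. The constants are not explicit. For $s>1$, global optimality is proved only for errors up to $\varepsilon h^3$, and we do not know whether it extends to larger errors.

## Appendix A. Proof of Proposition 1

Having rank $s$ and satisfying (R1) are Zariski-open conditions, so one example suffices for them.

For $s\ge d$, take independent forms that include $t_1^2,\dots,t_d^2$. Then $B_t$ is injective for generic $t$. The identity in (R1) gives $KB(t,t)\equiv0$, so $K=0$.

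For $s\le d$, let $B^{(1)},\dots,B^{(s)}$ be the matrices of the forms. The $sd$ cubics $t_j\,t^TB^{(k)}t$ are independent when the forms are $t_1^2,\dots,t_s^2$, and hence for generic $B$. The first component of the identity in (R1) then gives $B^{(1)}K=0$, and $B^{(1)}$ is generically nonsingular.

For (R2), fix $\mathcal T$ of dimension $m\le s$; larger $m$ impose no condition. Restricting $B$ to $\mathcal T\times\mathbb C^d$ is a linear surjection onto the $s\times e$ matrices, where $e=m(d-m)+m(m+1)/2$. Let $r=\min\{s-m,m(m-1)/2\}$. The matrices of rank at most $r$ have codimension

$$
(s-r)(e-r)\ge m(d-m)+m.
$$

The subspaces $\mathcal T$ form a family of dimension $m(d-m)$. So (R2) fails only inside a proper algebraic subset.

If $s=1$ and $B$ is nonsingular, the argument for $s\le d$ gives (R1), and (R2) says just that $\ker B=0$. If $s=p$, any two maps of rank $p$ differ by an invertible linear map of $\mathbb R^p$, which preserves regularity. ∎

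## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The values $\ell(\zeta^j)$ decrease to a limit $\ell_\infty$. By (4), $\ell(w,\Phi^k)\ge\ell_\infty$ and $\ell(w^k,\Phi)\ge\ell_\infty$ for all feasible $w$, all $\Phi$ and all $k$. These inequalities pass to an accumulation point, where the loss equals $\ell_\infty$. ∎

**Proof of Lemma 2.** Let $\zeta^*$ be the given accumulation point and $\mathcal O$ its orbit. By nondegeneracy, on a small compact neighborhood $\mathcal N$ of $\mathcal O$,

$$
\operatorname{dist}(\zeta,\mathcal O)\le C\|\operatorname{grad}\ell(\zeta)\|,\qquad |\ell(\zeta)-\ell_\infty|\le C\operatorname{dist}(\zeta,\mathcal O)^2 .
$$

At $\zeta^j$, the gradient in the block just updated vanishes. Minimizing over the other block gains at least as much as a short gradient step. Hence, for $\zeta^j\in\mathcal N$,

$$
\operatorname{dist}(\zeta^j,\mathcal O)^2\le C\big(\ell(\zeta^j)-\ell(\zeta^{j+1})\big). \tag{5}
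$$

Suppose that $\zeta^j\in\mathcal N$ and $\zeta^{j+1}\notin\mathcal N$ for infinitely many $j$. By (5), along a subsequence of these indices of fixed parity, $\zeta^j\to\zeta'\in\mathcal O$. The points $\zeta^j$ and $\zeta^{j+1}$ share a block, and $Y$ is bounded along the run. So $\zeta^{j+1}$ is bounded, by (2).

An accumulation point $\zeta''$ of these successors shares a block with $\zeta'$, and $Y(\zeta'')=Y(\zeta')$. By (2), $\zeta''=\zeta'$. This is impossible, since $\zeta'$ is interior to $\mathcal N$.

Thus the run eventually stays in $\mathcal N$, where $\ell(\zeta^j)-\ell_\infty\le C(\ell(\zeta^j)-\ell(\zeta^{j+1}))$. The values converge geometrically. By (5), $\zeta^j=O_j\cdot\zeta^*+O(q^j)$ for some $q<1$ and $O_j\in O(d)$. Consecutive points share $U$ or $\Phi$, and both $U^*$ and $\Phi^*$ have rank $d$. Therefore $\|O_{j+1}-O_j\|=O(q^j)$, which proves the lemma. ∎

## Appendix C. Proof of Theorem 1

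The iteration commutes with rigid motions of the data and with $O(d)$, so we use the coordinates in (3). A prime denotes the first $d$ ambient coordinates, and a double prime the other $D-d$. Constants $C$ and implied constants do not depend on $h$, $\delta$ or $\varepsilon$.

We show that all fits with small loss lie in one chart, that the first iterate has small loss, and that the loss is strongly convex in suitable coordinates.

### C.1 The graph of $B_0$ determines its axis

Use coordinates $(t,z)\in\mathbb C^d\times\mathbb C^s$. Call $(\mathcal V,E)$ a *compatible pair* if:

- $\mathcal V$ is an $s$-dimensional subspace of $\mathbb C^{d+s}$;
- $E$ is an $s$-dimensional space of polynomials of degree at most two whose Hessians annihilate $\mathcal V$.

One such pair consists of $\mathcal V_0=\{t=0\}$ and the span $E_0$ of the components of $z-B_0(t,t)$. Every compatible pair near $(\mathcal V_0,E_0)$ has the form

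$$
\mathcal V=\{(Kz,z)\},\qquad E=\text{span of the components of }z-q(t-Kz). \tag{6}
$$

Here $K$ is small, and $q$ is a polynomial map of degree at most two that is close to $t\mapsto B_0(t,t)$. Indeed, each member of $E$ is $a^Tz$ plus a polynomial in $t-Kz$, and the map sending it to $a$ is bijective by continuity.

**Lemma 3.** *The only compatible pair for which $E$ vanishes on the graph $\{z=B_0(t,t)\}$ is $(\mathcal V_0,E_0)$.*

*Proof.* We use two classical results.

- **Borel's theorem** [12, Theorem 10.4]: a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.
- **Castelnuovo's bound** (see [13]): an irreducible complex projective variety of codimension $m$, contained in no hyperplane, lies on at most $m(m+1)/2$ independent quadrics.

The pairs in question form a closed subvariety of a product of Grassmannians. If $\mathcal V=\mathcal V_0$, vanishing on the graph forces $E=E_0$.

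For a pair of the form (6), vanishing on the graph means $B_0(t,t)=q(t-KB_0(t,t))$. The terms of degree at most two give $q(t)=B_0(t,t)$. The cubic terms and (R1) then give $K=0$. Thus $(\mathcal V_0,E_0)$ is isolated, and the remaining pairs form a projective variety. Suppose this variety is nonempty.

The connected solvable group of affine maps

$$
(t,z)\mapsto\big(\mu t+v,\ \mu^2z+2\mu B_0(v,t)+B_0(v,v)\big),\qquad \mu\ne0,\ v\in\mathbb C^d,
$$

preserves the graph and fixes $(\mathcal V_0,E_0)$. By Borel's theorem it fixes another pair $(\mathcal V,E)$. Invariance under $\mu$ gives $\mathcal V=\mathcal T\oplus\mathcal Z$, with $\mathcal T\subset\mathbb C^d$, $\mathcal Z\subset\mathbb C^s$ and $m=\dim\mathcal T\ge1$. Invariance under $v$ gives $B_0(\mathcal T,\mathbb C^d)\subset\mathcal Z$. So $r=\dim\operatorname{span}B_0(\mathcal T,\mathbb C^d)$ is at most $s-m$.

Choose linear coordinates $t=(\hat t,\check t)$ and $z=(\hat z,\check z)$ with $\mathcal T=\{\hat t=0\}$ and $\mathcal Z=\{\hat z=0\}$. On the graph, $\hat z$ depends only on $\hat t$. The image of the graph in the $(\hat t,\hat z)$-space $\mathbb C^d$ is thus irreducible of codimension $m$. It lies in no affine hyperplane, because $B_0$ has rank $s$.

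A member of $E$ has the form $\hat q(\hat t,\hat z)+l^T\check t+a^T\check z$. Restrict it to the graph and differentiate along $\mathcal T$. This shows that $l=0$ and that $a$ annihilates $B_0(\mathcal T,\mathbb C^d)$. So $a$ ranges over a space of dimension at most $s-m-r$.

The members with $a=0$ vanish on the projected graph. Castelnuovo's bound gives

$$
s\le(s-m-r)+m(m+1)/2 .
$$

Hence $r\le m(m-1)/2$, contradicting (R2). ∎

### C.2 A chart containing all good fits

Let $S=\operatorname{diag}(hI_d,h^2I_{D-d})$ and $\xi_i=S^{-1}x_i$. Then $\xi_i=\xi_i^0+O(\delta)$, where $\xi_i^0=(t_i,B_0(t_i,t_i))$. Consider the maps

$$
g(\sigma)=\Big(\sigma+KB(\sigma,\sigma),\ \ b+M\sigma+\begin{bmatrix}I_s\\ Z\end{bmatrix}B(\sigma,\sigma)\Big).
$$

Here $B$ is symmetric bilinear with values in $\mathbb R^s$, $K\in\mathbb R^{d\times s}$ and $Z\in\mathbb R^{(D-d-s)\times s}$. Put $\theta=(b,M,Z,B)$ and $\theta_0=(0,0,0,B_0)$.

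For $a=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$, let $\sigma_i$ be the solution near $t_i$ of

$$
\sigma_i+KB(\sigma_i,\sigma_i)=\xi_i'+ha_i .
$$

Write $\eta=(\theta,K,a)$ and $\eta_0=(\theta_0,0,0)$. Then

$$
\sum_i\|x_i-Sg(\sigma_i)\|^2=h^4F(\eta),\qquad F=\|\rho\|^2,\qquad \rho=\big(a_i,\ g(\sigma_i)''-\xi_i''\big)_{i\le n}.
$$

The map $\rho$ is jointly smooth in $(\eta,\xi,h)$ near $(\eta_0,\xi^0,0)$ and vanishes there. Its derivative in $\eta$ at that point has components $\dot a_i$ and

$$
\dot b+\dot Mt_i+\begin{bmatrix}\dot B(t_i,t_i)-2B_0(t_i,\dot KB_0(t_i,t_i))\\ \dot ZB_0(t_i,t_i)\end{bmatrix}.
$$

If these vanish for all $i$, the cubic polynomial vanishes identically. Comparing degrees and using (R1) gives $\dot\eta=0$. The derivative is therefore injective.

Consequently there is a fixed closed ball $\mathcal B$ about $\eta_0$ on which, for all small $h$ and $\delta$,

$$
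\begin{gathered}
\nabla^2F\succeq I/C,\qquad \|\nabla F\|\le C\sqrt F,\\
\|\eta-\eta_0\|\le C(\sqrt F+\delta),\qquad \sqrt F\le C(\|\eta-\eta_0\|+\delta).
\end{gathered}\tag{7}
$$

We take $\mathcal B$ small enough that, throughout it, $B$ has rank $s$, $\|B_u\|\ge\|u\|/C$, $\|K\|\|M\|\le1/2$, and $T([\sigma_1,\dots,\sigma_n])$ has full row rank.

We now impose the subspace constraint. For $u\in\mathbb R^d$, put

$$
L=K/h,\qquad H=\begin{bmatrix}L\\ I_s\\ Z\end{bmatrix},\qquad G=\begin{bmatrix}I_d\\ hM\end{bmatrix}+2HB_u .
$$

Expansion about $u/h$ gives

$$
Sg(\sigma)=Sg(u/h)+G(h\sigma-u)+HB(h\sigma-u,h\sigma-u).
$$

The matrix $G$ is injective, since $[I_d,-L,0]G=I_d-K[I_s,0]M$. The linear and quadratic terms are orthogonal exactly when $H^TG=0$, that is,

$$
L^T+h[I_s,Z^T]M+2(I_s+Z^TZ+L^TL)B_u=0. \tag{8}
$$

In that case, with $R=(G^TG)^{1/2}$, the formulas

$$
c=Sg(u/h),\quad U=GR^{-1},\quad W=HB(R^{-1}\cdot,R^{-1}\cdot),\quad \tau_i=R(h\sigma_i-u) \tag{9}
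$$

define a feasible point with $\operatorname{rank}W=s$ and loss $h^4F(\eta)$. Equation (8) also gives

$$
\|L\|+\|u\|\le C(\|L\|+h\|M\|)\le C\|\eta-\eta_0\|/h. \tag{10}
$$

**Lemma 4.** *There is $\varepsilon_1>0$ such that, for $h,\delta\le\varepsilon_1$, every feasible point with $\ell\le\varepsilon_1h^4$ is given, up to $O(d)$, by (8)–(9) with $\eta$ in the interior of $\mathcal B$.*

*Proof.* Take any sequence of instances and feasible points along which $h$, $\delta$ and $\ell/h^4$ tend to zero. It suffices to show that they eventually have this form, with $\eta\to\eta_0$.

Write $W=V\mathcal A$ as in (1). The points $y_i=S^{-1}f(\tau_i)$ tend to $\xi_i^0$, and the $\xi_i^0$ affinely span $\mathbb R^{d+s}\times\{0\}$. The $(d+s)$-plane $S^{-1}(c+\operatorname{range}[U,V])$ contains the $y_i$. So it is eventually the graph over $\mathbb R^{d+s}$ of an affine map tending to zero. Use $(t,z)\in\mathbb R^{d+s}$ as coordinates on this plane, and let $x$ be the corresponding unscaled point.

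Let $E$ be spanned by the components of

$$
V^T(x-c)-\mathcal A\big(U^T(x-c),U^T(x-c)\big).
$$

Let $\mathcal V$ be the kernel of the linear part of $(t,z)\mapsto U^T(x-c)$. After complexification, these form a compatible pair.

In any subsequential limit, the members of $E$ vanish at the $\xi_i^0$. Their restrictions to the graph of $B_0$ have degree at most four, so they vanish identically. By Lemma 3 and compactness, $(\mathcal V,E)\to(\mathcal V_0,E_0)$.

By (6), the fitted manifold is $\sigma\mapsto(\sigma+Kq(\sigma),q(\sigma))$ in these coordinates, with $K\to0$ and $q\to B_0$. Here $\sigma=t-Kz$ is an invertible affine function of $\tau$. An affine change of $\sigma$ tending to the identity gives the first block zero constant term and identity linear part. Restoring the last $D-d-s$ coordinates yields a map $g$ as above, with $(\theta,K)\to(\theta_0,0)$ and $\sigma_i\to t_i$. Also $\|a\|_F\le\sqrt\ell/h^2\to0$.

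Finally, let $u/h$ be the value of $\sigma$ at $\tau=0$. Then $U^TW=0$ gives (8), and $U^TU=I_d$ gives (9) up to $O(d)$. ∎

### C.3 The first iteration

**Lemma 5.** *For small $h$ and $\delta$, the PCA start gives*
$$
\ell(w^1,\Phi^0)\le Ch^4(\delta+h)^2,\qquad \ell_1\le Ch^4(\delta+h^2)^2 .
$$

*Proof.* Put $\alpha=h^2(\delta+h)$ and $\beta=h^2(\delta+h^2)$, so that $h\alpha\le\beta\le\alpha$.

The centered data matrix is within $O(h^2)$ of the rank-$d$ matrix with columns $(h(t_i-\bar t),0)$. The $d$-th singular value of the latter is at least $h/C$. Perturbation of singular subspaces [14] gives $\widehat U''=O(h)$, and hence $\widehat U'=I_d+O(h^2)$ up to $O(d)$. The columns of $\Phi^0$ therefore satisfy $\tau_i=h(t_i-\bar t)+O(\alpha)$, and

$$
x_i'=h\bar t+\tau_i+O(\alpha),\qquad x_i''=\tilde c+\tilde U\tau_i+B_0(\tau_i,\tau_i)+O(\beta), \tag{11}
$$

where $\tilde c=h^2B_0(\bar t,\bar t)$ and $\tilde U=2hB_0(\bar t,\cdot)$.

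A feasible $w$ with $\|U''\|<1$ is specified by $c$, $U''$, a map $W''$ of rank at most $s$, and $O\in O(d)$, through

$$
U'=O(I-U''^TU'')^{1/2},\qquad W'=-(U')^{-T}U''^TW''. \tag{12}
$$

Take $(c'',U'',W'')=(\tilde c,\tilde U,B_0)$, $c'=h\bar t$ and $O=I$. By (11), this choice has loss $O(\alpha^2)$, which proves the first bound.

Now let $w=w^1$. Let $\nu\le C\alpha$ be the norm of the last $D-d$ rows of its residual at $\Phi^0$. A quadratic polynomial is determined by its values at the points $\tau_i/h$, with a uniform bound. So (11) gives

$$
h\|U''-\tilde U\|+h^2\|W''-B_0\|\le C(\nu+\beta).
$$

In particular $U''=O(h)$ and $W''=O(1)$, so (12) applies to $w^1$.

Replace $(c'',U'',W'')$ by $(\tilde c,\tilde U,B_0)$, keeping $c'$ and $O$. By (12), the first $d$ rows of $Y$ change by $O(h(\nu+\beta))$. The residual in those rows was $O(\alpha)$. Optimality of $w^1$ therefore gives

$$
\nu^2\le C\beta^2+C\alpha h(\nu+\beta)+Ch^2(\nu+\beta)^2 ,
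$$

and hence $\nu\le C\beta$.

Let $r_i'=O(\alpha)$ be the first block of the $i$-th residual of $w^1$. Replace $\tau_i$ by $\tau_i+(U')^{-1}r_i'$. The first block of the residual becomes $O(h\alpha)$, and the second block changes by $O(h\alpha)$. The projection step does at least as well, so $\ell_1\le C\beta^2$. ∎

### C.4 Completion of the proof

**Part (a).** For small $\varepsilon$, Lemma 5 gives $\ell_1\le\varepsilon_1h^4$, so Lemma 4 applies on all of $\mathcal L$. For fixed $h$, the pairs $(\eta,u)$ with $\eta\in\mathcal B$ that satisfy (8) form a compact set, by (10). The closed set $\mathcal L$ lies in the $O(d)$-orbit of their image under (9), and so it is compact. The $\tau_i$ are an invertible affine image of the $\sigma_i$, so $T(\Phi)$ has full row rank.

By (7) and Lemma 5, we also have

$$
\|\eta-\eta_0\|\le C(\delta+h^2)\qquad\text{on }\mathcal L. \tag{13}
$$

**Part (b).** We construct an open ball $\mathcal C$ and a smooth feasible map $\pi\mapsto\zeta(\pi)$ on it. Its image will cover $\mathcal L$ up to $O(d)$, and it will satisfy

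$$
\ell(\zeta(\pi))=h^4\widehat F(\pi),\qquad \nabla^2\widehat F\succeq I/C . \tag{14}
$$

*Case $s=1$.* The map $u\mapsto B_u$ is bijective. So (8) determines $u$ as a smooth function of $(h,L,\theta)$, for every $L$. Take $\pi=\eta$ and $\mathcal C=\operatorname{int}\mathcal B$. Then (14) follows from (7).

*Case $\delta\le\varepsilon h$.* Near $(L,u,h,\theta)=(0,0,0,\theta_0)$, the implicit function theorem solves (8) uniquely as $L=\Lambda(h,u,\theta)$. At this base point, $\partial_u\Lambda$ is the injective map $u\mapsto-2B_0(u,\cdot)^T$. By (10) and (13), $\|L\|+\|u\|\le C\varepsilon$ on $\mathcal L$. So this solution covers $\mathcal L$ when $\varepsilon$ is small.

Take

$$
\pi=(\theta,\kappa,a),\qquad \kappa=hu,\qquad K=h\Lambda(h,\kappa/h,\theta).
$$

Let $\mathcal C$ be the ball of radius $C_1\varepsilon h$ about $(\theta_0,0,0)$. Here $C_1$ is independent of $\varepsilon$ and large enough that $\mathcal L$ is covered.

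On $\mathcal C$, the map $\pi\mapsto\eta$ has the following properties:

- $\|\eta-\eta_0\|\le C\varepsilon h$;
- its derivative has smallest singular value at least $1/C$;
- its second derivative is $O(1/h)$.

By (7), $\|\nabla F\|\le C\varepsilon h$ there. The chain rule gives

$$
\nabla^2\widehat F=(D\eta)^T\nabla^2F\,D\eta+O(\varepsilon),
$$

which proves (14) for small $\varepsilon$.

In both cases, a KKT point in $\mathcal L$ gives a critical point of $\widehat F$ in $\mathcal C$. By (14) there is at most one. By (a), a global minimizer exists. So the KKT points in $\mathcal L$ are exactly the global minimizers, and they form one orbit.

At a minimizer, (14) shows that the Hessian of $\ell$ is positive definite on a subspace of dimension

$$
\dim\mathcal C=D+d(D-d)+s(D-d-s)+sp+nd .
$$

This is the dimension of the feasible manifold minus that of $O(d)$. The minimizers are therefore nondegenerate. Lemmas 1 and 2 now give linear convergence to one of them.

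**Part (c).** Under either hypothesis, (10) and (13) bound $L$ and $u$ on $\mathcal L$, uniformly in $h$. Hence $R$, $R^{-1}$, $c$, $W$ and $\Phi$ are uniformly bounded there. The derivatives of $L$ and $u$ with respect to $\pi$ are $O(1/h)$, and those of $\sigma_i$ are $O(1)$. So (9) gives $\|\partial\Phi/\partial\pi\|\le C/h$.

Let $k\ge1$ and $\zeta=(w^{k+1},\Phi^k)\in\mathcal L$. The derivative of $\ell$ along the $w$-block vanishes at $\zeta$. Thus $h^4\nabla\widehat F=(\partial\Phi/\partial\pi)^T\nabla_\Phi\ell$. Strong convexity gives

$$
\ell(\zeta)-\ell^*\le Ch^4\|\nabla\widehat F\|^2\le Ch^{-6}\|\nabla_\Phi\ell(\zeta)\|^2 .
$$

The first two derivatives of $\ell(w^{k+1},\cdot)$ are uniformly bounded on the unit ball about $\Phi^k$. Comparing the projection step with a gradient step gives

$$
\ell_{k+1}\le\ell(\zeta)-\|\nabla_\Phi\ell(\zeta)\|^2/C .
$$

Together with $\ell(\zeta)\le\ell_k$, these two inequalities prove (c).

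**Part (d).** If $\delta=0$, then (3) is an exact fit, so $\ell^*=0$. Lemma 5 gives $\ell_1\le Ch^8$. By (7) and (10), on $\mathcal L$ we have

$$
\|L\|+\|u\|\le Ch^{-3}\sqrt\ell\le Ch . \tag{15}
$$

It follows that $R=I+O(h)$, $\sigma_i=t_i+O(h^2)$ and $W=O(1)$, and that $c$ and the $\tau_i$ are $O(h)$.

Let $k\ge2$. On the segment between $\Phi^{k-1}$ and $\Phi^k$, the residuals of $w^k$ are $O(h)$. Also $Df^TDf\succeq I$, because $U^TW=0$. The Hessian of $\ell(w^k,\cdot)$ is therefore at least $(2-Ch)I\succeq I$ on this segment, and

$$
\|\Phi^k-\Phi^{k-1}\|_F^2\le2(\ell_{k-1}-\ell_k).
$$

For the first step, (2) and Lemma 5 give $\|\Phi^1-\Phi^0\|_F\le Ch^3$. By the Cauchy–Schwarz inequality,

$$
\|\Phi^k-\Phi^0\|_F\le Ch^3+\sqrt{2k\ell_1}\le Ch^3+Ch^4\sqrt k .
$$

The matrix $\Phi^0$ is centered. So if $\varepsilon$ and $\gamma$ are small and $k\le\gamma h^{-6}$, then $\|\bar\tau^k\|\le h\|\bar t\|/2$. Since $\bar\tau^k=R(h\bar\sigma-u)$, this forces $\|u\|\ge h\|\bar t\|/4$. Now (15) gives $\ell_k\ge h^8/C$. As $\ell_1\le Ch^8$, part (d) follows after decreasing $\gamma$. ∎

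**Proof of Corollary 1.** The first claim follows from Lemma 5 and (3). The fitted tangent space is the range of $S\,Dg(\sigma_i)$. By (13), it is the graph of the linear map $2hB_0(t_i,\cdot)+O(h(\delta+h^2))$. ∎

## Appendix D. Proof of Theorem 2

Call a partial optimum *eligible* if $n\ge n_1$ or $T(\Phi)$ has full row rank. We prove two claims for almost every $X$:

1. Every eligible partial optimum is nondegenerate, and $T(\Phi)$ has full row rank there.
2. Eligible partial optima with the same loss have the same $Y$.

These suffice. If $\|c^k\|+\|W^k\|$ does not tend to infinity, then (2) gives an accumulation point. By Lemma 1 and the hypothesis, all accumulation points are eligible partial optima with the same loss. Lemma 2 then applies.

**Step 1: a counting principle.** For $0\le r\le s$, let $\mathcal P_r$ be the manifold of feasible points with $\operatorname{rank}W=r$. Its dimension modulo $O(d)$ is $N_r+nd$, where

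$$
N_r=(d+r+1)(D-d-r)+d+r+dr+rp .
$$

We have $N_{r+1}-N_r=(D-d-r)+(p-r)-1>0$ for $r<s$, so $N_r\le N_s$.

Let $\mathcal R(\zeta)$ be the range of $DY$ on the tangent space of $\mathcal P_r$. When $r<s$, enlarge it by the matrices $[\nu\,q(\tau_i)]_{i\le n}$, where $q$ is a quadratic form and $\nu$ is orthogonal to the ranges of $U$ and $W$. These are feasible variations as well. A partial optimum therefore satisfies $X\in Y(\zeta)+\mathcal R(\zeta)^\perp$.

Let $\Sigma\subset\mathcal P_r$ be semialgebraic and $O(d)$-invariant. Suppose that its dimension modulo $O(d)$ is less than $\dim\mathcal R(\zeta)$ for every $\zeta\in\Sigma$. The affine spaces $Y(\zeta)+\mathcal R(\zeta)^\perp$ are constant on orbits, so their union over $\Sigma$ has dimension less than $Dn$. For almost every $X$, then, $\Sigma$ contains no partial optimum.

**Step 2: coordinates lying on a cubic.** The matrices $\Phi$ whose columns are all zeros of some nonzero polynomial of degree at most three form a set of dimension at most $\binom{d+3}{3}-1+n(d-1)$.

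Varying $\Phi$ shows that $\dim\mathcal R\ge nd$ always. Since $n_1=N_s+\binom{d+3}{3}$, Step 1 excludes these $\Phi$ when $n\ge n_1$.

If $T(\Phi)$ has full row rank, moving the affine hull of the manifold contributes $(d+r+1)(D-d-r)$ further independent directions to $\mathcal R$. In that case $n\ge n_0$ suffices.

From now on, no nonzero polynomial of degree at most three vanishes at all the $\tau_i$. In particular, $T(\Phi)$ has full row rank.

**Step 3: the rank of $DY$.** Choose orthonormal coordinates in which $f(\tau)=(\tau,\mathcal A(\tau,\tau),0)$, with $\mathcal A$ of rank $r$ and values in $\mathbb R^r$. Put $m=\dim\ker\mathcal A$.

The tangent space of $\mathcal P_r$ is generated by rigid motions and by variations of $\mathcal A$ and $\Phi$. Modulo $O(d)$, it is described by $N_r+nd$ parameters, which move the $i$-th fitted point by

$$
\begin{pmatrix}
v+K\mathcal A(\tau_i,\tau_i)+\dot\tau_i\\
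b-K^T\tau_i+\dot{\mathcal A}(\tau_i,\tau_i)+2\mathcal A(\tau_i,\dot\tau_i)\\
J_0+J_1\tau_i+J_2\mathcal A(\tau_i,\tau_i)
\end{pmatrix}.
$$

The first block is arbitrary. Subtract $2\mathcal A_{\tau_i}$ times the first block from the second. What remains is the value at $\tau_i$ of

$$
b-K^T\tau-2\mathcal A_v\tau+\dot{\mathcal A}(\tau,\tau)-2\mathcal A\big(\tau,K\mathcal A(\tau,\tau)\big). \tag{16}
$$

Suppose that no fitted point moves. By Step 2, $J_0,J_1,J_2$ vanish and (16) is the zero polynomial. Hence $b=0$, $\dot{\mathcal A}=0$, $K=-2\mathcal A_v^T$, and

$$
\mathcal A\big(\tau,\mathcal A_v^T\mathcal A(\tau,\tau)\big)\equiv0 .
$$

Setting $\tau=v$ gives $\mathcal A_v\mathcal A_v^T\mathcal A_vv=0$, so $\mathcal A_vv=0$. Differentiating at $\tau=v$ then gives $\mathcal A_v\mathcal A_v^T\mathcal A_v=0$, so $\mathcal A_v=0$.

The kernel of $DY$ modulo $O(d)$ thus consists of the shifts along $\ker\mathcal A$. It follows that

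$$
\dim\mathcal R=N_r+nd-m+\mathbf 1_{\{r<s\}}(D-d-r)(p-r). \tag{17}
$$

The last term is positive when $r<s$.

**Step 4: excluding $r<s$ and $m>0$.** For $r\ge1$, the points with $\dim\ker\mathcal A=m$ have codimension in $\mathcal P_r$ at least

$$
r\,m(m+1)/2+(r-1)\,m(d-m).
$$

This is at least $m$, and it exceeds $m$ unless $m=0$ or $r=m=1$. By Step 1 and (17), only two cases with $r<s$ or $m>0$ remain. In both, we use the shift

$$
(c,\Phi)\mapsto(c-Uv,\ \Phi+v\mathbf 1^T),\qquad v\in\ker\mathcal A,
$$

which preserves $Y$.

- *The case $r=0$.* Here $\mathcal R$ consists of arbitrary tangential variations and normal variations of degree at most two. So the shift preserves $\mathcal R$. We may impose $\bar\tau=0$, which has codimension $d=m$. Since $r<s$, Step 1 applies.
- *The case $r=s=m=1$.* Let $v_0$ span $\ker\mathcal A$. The terms $\mathcal A_v\tau$ give all linear forms vanishing at $v_0$, and $K=v_0$ gives $v_0^T\tau$. So the polynomials (16) span all polynomials of degree at most two, together with the cubics $\mathcal A(\tau,K)\mathcal A(\tau,\tau)$. This space is invariant under the shift, as are $\mathcal A_{\tau_i}$ and the space of third blocks. Hence the shift preserves $\mathcal R$. We may impose $v_0^T\bar\tau=0$. The codimension is then at least $2>m$, and Step 1 applies.

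**Step 5: the remaining points.** These form an open subset of $\mathcal P_s$. By Step 3, $Y$ induces an immersion of its quotient by $O(d)$.

Apply Sard's theorem to the endpoint map of the normal bundle of this immersion, as in [10, §6]. For almost every $X$, all critical points of $\|X-Y\|_F^2$ on this quotient are nondegenerate. This proves claim 1.

By the implicit function theorem, the nondegenerate critical points are covered by countably many smooth local branches $X\mapsto\zeta_a(X)$. The critical value along a branch has gradient $2(X-Y(\zeta_a(X)))$. The set on which two branches have equal values but different $Y$ is therefore a smooth hypersurface, or empty. A countable union of such sets has measure zero, which proves claim 2. ∎

## Appendix E. Proof of Proposition 2

Let $n=4m$. Let $X_0$ have as its rows $m$ repetitions of

$$
x^{(1)}=(2,-2,1,-1),\qquad x^{(2)}=(-3,-3,3,3).
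$$

We use the same symbols for the repeated vectors in $\mathbb R^n$, and let $\sigma_i$ be the sign of $x_i^{(1)}$. Take $X$ near $X_0$, and consider coordinates of the form

$$
\tau_i=\sigma_i\sqrt{b+g\omega_i}.
$$

Here $b$ is near $1$, $g>0$ is small, and $\omega$ is a centered unit vector near $\omega_0=x^{(2)}/(6\sqrt m)$. These coordinates fill an open subset of $\mathbb R^n$. We show that one iteration, written in the variables $(b,g,\omega)$, extends smoothly to $g=0$.

**Regression.** Eliminate $c$ and $\mathcal A$. The frame $U=(\cos\varphi,-\sin\varphi)$, $V=(\sin\varphi,\cos\varphi)$ must then maximize

$$
2U^TX(\tau-\bar\tau\mathbf 1)+\kappa^2,\qquad \kappa=V^TX\omega,
$$

and $\|W\|=|\kappa|/g$.

At the base point $(X,b,g,\omega)=(X_0,1,0,\omega_0)$, this function is $12m\cos\varphi+36m\cos^2\varphi$. Its maximum at $\varphi=0$ is unique and nondegenerate. So the global maximizer depends smoothly on $(X,b,g,\omega)$ nearby, and $\kappa$ stays near $6\sqrt m$.

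**Projection.** The fitted parabola has the two branches

$$
r\mapsto\bar x+U\big(\pm\sqrt{b+gr}-\bar\tau\big)+\kappa rV.
$$

A nearest point has bounded $r$. On bounded intervals, the branches tend smoothly to two parallel lines as $g\to0$. Each $x_i$ is strictly closer to the line with sign $\sigma_i$. Its nearest point is therefore unique and depends smoothly on the variables.

Put $y_i=U^T(x_i-\bar x)+\bar\tau$ and $z_i=V^T(x_i-\bar x)$. The optimality condition gives

$$
r_i=\frac{z_i}{\kappa}+g\,\frac{\sigma_iy_i-\sqrt b}{2\sqrt b\,\kappa^2}+O(g^2). \tag{18}
$$

The new variables are

$$
b^+=b+g\bar r,\qquad g^+=g\|r-\bar r\mathbf 1\|,\qquad \omega^+=\frac{r-\bar r\mathbf 1}{\|r-\bar r\mathbf 1\|}.
$$

**Dynamics.** At $g=0$ we have $\omega^+=z/\|z\|$. At the base point, a variation $\dot\omega$ produces $\dot\varphi=\langle x^{(1)},\dot\omega\rangle/(7\sqrt m)$, and hence

$$
\dot\omega^+=x^{(1)}\langle x^{(1)},\dot\omega\rangle/(42m).
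$$

This linear map has norm $10/42$. So, for $(X,b)$ near $(X_0,1)$, the map at $g=0$ has a fixed point $\omega_*(X,b)$ that depends smoothly on $(X,b)$. Near it, the map contracts by a factor of at most $1/2$.

Put $\Delta=\|\omega-\omega_*(X,b)\|$. The vector $z$ is centered and $\langle z,\omega\rangle=\kappa$. So $z/\kappa-\omega$ is orthogonal to $\omega$, and it has size $O(\Delta+g)$. Also $\sum_i\omega_i\sigma_iy_i=-\sqrt m<0$ at the base point. On a fixed neighborhood of that point, (18) therefore gives

$$
|b^+-b|\le Cg^2,\qquad \Delta^+\le\tfrac12\Delta+Cg,\qquad g^+=g\big(1-\nu g+O(g^2+\Delta^2)\big),
$$

with $1/C\le\nu\le C$.

Start with $b$ near $1$, with $g_0$ small, and with $\Delta_0<4Cg_0$. These conditions are open in $(X,\Phi^0)$. The inequality $\Delta\le4Cg$ is preserved, because $\Delta^+\le3Cg\le4Cg^+$. While it holds, $g-g^+\asymp g^2$.

It follows that $\sum_kg_k^2=O(g_0)$, so $b$ never leaves the neighborhood and the estimates hold for all $k$. Thus $1/g_{k+1}-1/g_k\asymp1$, and $\|W^k\|\asymp k$. ∎
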